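# Portfolio Optimization for Influence Spread in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A portfolio over seed sets protects a viral marketing campaign against small cascades, and its quality is measured by the conditional value at risk (CVaR) of the cascade size. The known algorithms for maximizing this quantity have superlinear running-time bounds, and their additive error is proportional to the number of vertices. We give an algorithm whose running time is nearly linear in the size of the network, for every seed budget $k$ and any fixed accuracy and significance level. Its portfolio attains a $1-(1-1/k)^k$ fraction of the optimal CVaR, up to an error of $\epsilon$ times the largest *expected cascade size*. For mean–CVaR objectives the guarantee is purely multiplicative. The main tool is a stationary Markov chain on live-edge graphs, along which large cascades disappear quickly while the value of a portfolio can be tracked cheaply.

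## 1. INTRODUCTION

Influence maximization [12] asks for $k$ seed vertices that start the largest cascade in expectation. A large expectation does not prevent a campaign from failing. Ohsaka and Yoshida [15] therefore proposed to maximize the CVaR of a *portfolio*, that is, a weighted combination of seed sets. The CVaR at level $\alpha$ is the mean over the worst $\alpha$-fraction of outcomes.

Consider a digraph with $n$ vertices and $m$ edges. Divide all cascade sizes by $n$, and let $\gamma^*$ be the optimal CVaR. The main theorem of [15] gives a portfolio with CVaR at least $\gamma^*-1/e-\epsilon$ in time $\widetilde O(k^2nm/\epsilon^6)$. Wilder [20] improved the guarantee to $(1-1/e)\gamma^*-\epsilon$, and Soma and Yoshida [18] obtained the same guarantee online.

Two gaps remain. First, ordinary influence maximization can now be solved approximately in nearly linear time [17, 21], and no such bound is known for portfolios. Second, a normalized error of $\epsilon$ amounts to $\epsilon n$ vertices, whereas cascades are often far smaller than the network. The largest network in [15] has 5,042 vertices, and the cascades reported for $k=15$ have a mean of about 130.

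### 1.1 Our contributions

Let $\mu^*\le1$ be the optimal value of ordinary influence maximization, normalized in the same way, and let
$$c_k=1-(1-1/k)^k>1-1/e.$$
We compute a portfolio with CVaR at least $c_k\gamma^*-\epsilon\mu^*$ in nearly linear time (Theorem 6.1). The table compares the results for fixed $\alpha$.

| | Guarantee on CVaR | Running time |
|---|---|---|
| Ohsaka and Yoshida [15] | $\gamma^*-1/e-\epsilon$ | $\widetilde O(k^2nm/\epsilon^6)$ |
| Wilder [20]; Soma and Yoshida [18] | $(1-1/e)\gamma^*-\epsilon$ | polynomial |
| **This work** | $c_k\gamma^*-\epsilon\mu^*$ | $\widetilde O((n+m)/\epsilon^6)$ |

Since $\mu^*$ can be as small as $k/n$, the error shrinks by a factor of up to $n/k$. The limiting ratio $1-1/e$ cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The guarantee becomes purely multiplicative when $\mu^*/\gamma^*$ is bounded, and on every network when the objective gives a fixed positive weight to the mean (Corollary 6.5). The results hold in the independent cascade and linear threshold models.

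The main difficulty is to reach the error $\epsilon\mu^*$ within the time bound. CVaR depends on the value of the portfolio in each realization of the network, so earlier methods sample whole realizations independently. Cascade sizes, however, can be heavy-tailed. In a critical random graph, the mean has order $n^{1/3}$ and comes from cascades of order $n^{2/3}$, which have probability of order $n^{-1/3}$ [2]. An average over polylogarithmically many realizations misses them. Independent reverse reachable sets [4] avoid this problem for the mean, but one such set does not reveal whether its realization is among the worst.

We use *dependent* realizations instead. Each is obtained from the previous one by resampling a single reverse reachable set. We prove two properties of this chain. The contribution of small cascades changes slowly, so its estimate, which is expensive, is rarely recomputed. Large cascades die quickly, so the samples drawn along the chain have light tails. Together these properties give a cheap oracle for the multiplicative weights algorithm.

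### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 replaces portfolios by distributions over vertices. Section 5 introduces the resampling chain. Section 6 presents the algorithm and its analysis, and Section 7 lists open questions.

## 2. RELATED WORK

Maehara [13] showed that maximizing the CVaR of a single set admits no multiplicative approximation for stochastic submodular functions, under a complexity assumption. This motivates portfolios. The algorithms of Wilder [20] and of Soma and Yoshida [18] are the closest to our result. They are more general, since they handle arbitrary monotone submodular functions and matroid constraints. Their error is measured against the range of the function. For example, the error in [18] after $T$ samples is $O(k^{3/4}\log^{1/4}(n)\,T^{-1/10})$.

Reverse reachable sets are due to Borgs *et al.* [4], whose algorithm for the expected cascade size takes $\widetilde O(k(n+m)/\epsilon^2)$ time. Seddighin [17] and Zhang [21] removed the factor $k$, both using capped searches. From Zhang we take the idea of spending an $\epsilon$-fraction of the budget on degree-weighted random seeds. Our estimate of $\mu^*$ uses doubling, as in Tang *et al.* [19]. None of these works treats risk.

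Concave relaxations of coverage functions are classical [1]. Dughmi [7] used the concavity of rounding by independent draws, and Karimi *et al.* [11] applied stochastic gradients to a concave relaxation of expected influence. Sampling a small portfolio from a fractional solution appears in [18, 20]. Section 4 adapts these known ideas.

Splicing two independent configurations along an exploration preserves a product measure. This fact is standard in the study of decision trees and percolation [14, 10]. Our estimator is related to Cohen's reachability sketches [6] and to multilevel Monte Carlo [9], and multiplicative weights with clipped random gains appear in [5]. To our knowledge, the two properties of the chain (Lemmas 5.1 and 5.2) and their use for optimization are new.

## 3. PRELIMINARIES

Write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Let $\Delta_V$ be the set of probability vectors on $V$, and put $p(A)=\sum_{v\in A}p_v$. Arithmetic operations and random draws have unit cost. The notation $\widetilde O$ hides powers of $\log(2n/(\alpha\epsilon\delta))$, where $\delta$ is the failure probability.

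If $K$ is a sum of independent indicators, Markov's inequality applied to $e^K$ gives
$$\Pr[K\ge t]\le\exp\bigl((e-1)\mathbf E[K]-t\bigr).\tag{1}$$

### 3.1 Value at risk and conditional value at risk

For a bounded random variable $Z$ and $\alpha\in(0,1)$, let $\mathrm{VaR}_\alpha(Z)=\inf\{\tau:\Pr[Z\le\tau]\ge\alpha\}$. We use the formula of Rockafellar and Uryasev [16],
$$\mathrm{CVaR}_\alpha(Z)=\max_{\tau\in\mathbb R}\Bigl\{\tau-\frac1\alpha\mathbf E(\tau-Z)_+\Bigr\},\tag{2}$$
in which $\mathrm{VaR}_\alpha(Z)$ is a maximizer. By (2), CVaR is monotone, positively homogeneous and at most $\mathbf E Z$, and
$$|\mathrm{CVaR}_\alpha(Z)-\mathrm{CVaR}_\alpha(Z')|\le\mathbf E|Z-Z'|/\alpha.\tag{3}$$
Since $\Pr[Z\ge\mathrm{VaR}_\alpha(Z)]\ge1-\alpha$, every $Z\ge0$ satisfies
$$0\le\mathrm{VaR}_\alpha(Z)\le\mathbf E[Z]/(1-\alpha).\tag{4}$$

### 3.2 Influence spread in triggering models

Let $G=(V,E)$ have $n\ge2$ vertices and $m$ edges, and let $d(v)$ be one plus the in-degree of $v$. In a *triggering model* [12], each vertex $v$ independently draws a subset of its incoming edges, which we call its *list*. We assume that a draw takes $O(d(v))$ time. The lists form a *live-edge graph* $g$, whose distribution we denote by $\mathcal D$. A seed set influences the vertices reachable from it in $g$. In the independent cascade model, each edge enters its list independently. In the linear threshold model, each list has at most one edge.

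Let $X_S(g)$ be the fraction of vertices reachable from $S$ in $g$. Let $C_g(U)$ be the set of vertices that can reach some vertex of $U$, including $U$ itself. For a uniformly random vertex $u$,
$$X_S(g)=\Pr_u[S\cap C_g(u)\ne\emptyset].\tag{5}$$

### 3.3 Portfolio optimization for influence spread

A portfolio $\pi$ is a probability vector indexed by the $k$-subsets of $V$. Its value is the random variable $\langle\pi,X\rangle=\sum_S\pi_SX_S(g)$, where $g\sim\mathcal D$. Define
$$\gamma^*=\max_\pi\mathrm{CVaR}_\alpha(\langle\pi,X\rangle),\qquad\mu^*=\max_{|S|\le k}\mathbf E X_S.$$
Then $k/n\le\gamma^*\le\mu^*\le1$.

We work with $\epsilon\le1/10$ and rescale it at the end. Put $\ell=\lceil10\ln(2n/(\alpha\epsilon\delta))\rceil$, so that
$$\ell e^{-\ell}\le e^{-\ell/2}\le\frac{\alpha\epsilon\delta}{32n^5}.\tag{6}$$

## 4. APPROXIMATION OF PORTFOLIOS BY INDEPENDENT SEEDS

For $p\in\Delta_V$, write $S\sim p^k$ for the set formed by $k$ independent draws from $p$. This set meets $A\subseteq V$ with probability $h_p(A)=1-(1-p(A))^k$. By (5),
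$$Z_p(g):=\mathop{\mathbf E}_{S\sim p^k}X_S(g)=\mathop{\mathbf E}_u\,h_p(C_g(u)).$$
Thus $Z_p(g)$ is concave in $p$, and $\mathbf E Z_p\le\mu^*$. The function $1-(1-z)^k$ is concave and nondecreasing on $[0,1]$, vanishes at $0$, and equals $c_k$ at $1/k$. Hence
$$h_p(A)\ge c_k\min\{1,kp(A)\}.\tag{7}$$

Let $\nu_v=d(v)/(n+m)$. We optimize over the vectors
$$p[x]=(1-\epsilon)x+\epsilon\nu,\qquad x\in\Delta_V.$$
The next two lemmas pass from portfolios to such vectors and back.

**Lemma 4.1.** *Some $x^*\in\Delta_V$ satisfies $\mathrm{CVaR}_\alpha(Z_{p[x^*]})\ge(1-\epsilon)c_k\gamma^*$.*

*Proof.* Let $\pi$ be an optimal portfolio, and set $x^*_v=\frac1k\sum_{S\ni v}\pi_S$. A set drawn from $\pi$ meets $A$ with probability at most $\min\{1,kx^*(A)\}$. By (5) and (7), $Z_{x^*}\ge c_k\langle\pi,X\rangle$ for every $g$. Concavity and nonnegativity give $Z_{p[x^*]}\ge(1-\epsilon)Z_{x^*}$. The claim follows from monotonicity and homogeneity of CVaR. □

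**Lemma 4.2.** *Draw $S_1,\dots,S_s\sim p^k$ independently, pad each set to size $k$, and let $\pi$ be the uniform portfolio over them. With probability at least $1-e^{-\ell}$,*
$$\mathrm{CVaR}_\alpha(\langle\pi,X\rangle)\ge\mathrm{CVaR}_\alpha(Z_p)-\frac3\alpha\sqrt{\ell\mu^*/s}.$$

*Proof.* Padding cannot decrease the value. For the unpadded sets, let $\Psi=\mathbf E_g|\frac1s\sum_iX_{S_i}(g)-Z_p(g)|$. Since $X_S^2\le X_S$, the Cauchy–Schwarz inequality gives $\mathbf E\Psi\le\sqrt{\mu^*/s}$. Changing one set changes $\Psi$ by at most $2\mu^*/s$. By McDiarmid's inequality, $\Psi\le\mathbf E\Psi+\mu^*\sqrt{2\ell/s}$ with probability at least $1-e^{-\ell}$. Now apply (3). □

The term $\epsilon\nu$ lets us cut searches short. Put
$$\beta=\frac{(n+m)\ell}{\epsilon k},$$
and call $A$ *heavy* if $d(A):=\sum_{v\in A}d(v)>\beta$. For heavy $A$ and $p=p[x]$ we have $kp(A)>\ell$, so
$$1-e^{-\ell}\le h_p(A)\le1.\tag{8}$$

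A *search* from $U$ is a backward breadth-first search, in a fixed order, that stops as soon as the discovered set is heavy. It reports that $C_g(U)$ is heavy if this is so, and otherwise returns $C_g(U)$. It takes $O(|U|+\min\{d(C_g(U)),\beta\})$ time.

**Lemma 4.3.** *Let $g\sim\mathcal D$, and let $U$ consist of $r$ uniform vertices, independent of each other and of $g$. Then $C_g(U)$ is heavy with probability at most $2r\mu^*$, and the search takes $O(r\beta\mu^*)$ expected time.*

*Proof.* Let $C=C_g(U)$. The union bound gives $\mathbf E h_\nu(C)\le r\mathbf E Z_\nu\le r\mu^*$. By (7), $\mathbf E\min\{1,k\nu(C)\}\le2r\mu^*$. This minimum equals $1$ when $C$ is heavy. Moreover, $\min\{d(C),\beta\}\le\beta\min\{1,k\nu(C)\}$. The cost $O(r)$ of the roots is absorbed because $\beta\mu^*\ge1$. □

We also need a rough estimate of $\mu^*$.

**Lemma 4.4.** *In $O((n+m)\ell^2/\epsilon)$ expected time, one can compute $\mu\in\{1,\frac12,\frac14,\dots\}$ such that $\mu\ge k/n$ always, and $\mu^*\le\mu\le192\mu^*$ with probability at least $1-e^{-\ell}$.*

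*Proof.* Let $K=2(k+2)\ell$. For $s=1,2,4,\dots$, run $s$ searches, each from a uniform vertex in a fresh live-edge graph whose lists are drawn when read. Say that $S$ *covers* a result if the result is heavy or meets $S$. The greedy algorithm, implemented with buckets in linear time, finds a $k$-set covering at least half as many results as the best one. Stop if this set covers at least $K$ results or if $s\ge4Kn/k$. Round $\min\{1,8K/s\}$ up to a power of two to obtain $\mu$. There are at most $\ell$ stages, and $s<8Kn/k$ gives $\mu\ge k/n$.

By Lemma 4.3, a fixed $k$-set covers a result with probability at most $3\mu^*$. If $s\mu^*\le K/12$, then (1) and the union bound show that we stop with probability at most $n^ke^{-K/2}\le e^{-2\ell}$. If $s\mu^*\ge4K$, the Chernoff bound shows that a set attaining $\mu^*$ covers at least $2K$ results, except with probability $e^{-K/2}$. Hence, with probability at least $1-e^{-\ell}$, we stop with $K/12<s\mu^*<8K$. This gives the bounds on $\mu$.

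A stage, once reached, costs $O(n+s\beta\mu^*)$ in expectation. The stages with $s\mu^*<8K$ cost $O(K\beta)$ in total. The later ones cost $O(nK\beta)$ and are reached with probability at most $e^{-\ell}\le1/n$. □

In what follows, $M=1/\mu\le n$. The accuracy claims assume $\mu\ge\mu^*$, that is, $M\mu^*\le1$. The time bounds do not use this assumption.

## 5. APPROXIMATION OF CASCADE SIZES ALONG A RESAMPLING CHAIN

The *resampling chain* $g_0,g_1,\dots,g_M$ starts from $g_0\sim\mathcal D$. Step $j$ is as follows.

1. Independently draw a uniform vertex $v_j$ and a fresh graph $g'_j\sim\mathcal D$.
2. Run a search from $v_j$ in $g'_j$.
3. Obtain $g_j$ from $g_{j-1}$ by copying from $g'_j$ every list that the search read.

The graphs are stored lazily. A list of $g_0$ or $g'_j$ is drawn only when it is first read, and time stamps remove the need to reinitialize memory. A step therefore costs one search.

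This section proves the following two lemmas.

**Lemma 5.1.** *Let $u_1,\dots,u_M$ be uniform vertices, independent of each other and of the chain. Let $N_v=|\{j\in[M]:v\in C_{g_j}(u_j)\}|$. Then*
$$\Pr\bigl[\max_vN_v>5\ell^3\bigr]\le3n^3e^{-\ell}.$$

**Lemma 5.2.** *Fix $p=p[x]$, with constant-time access to its entries. One can run the chain and output a number $\hat Z_j$ after each step $j\in[M]$ such that*
$$\mathbf E|\hat Z_j-Z_p(g_j)|\le8\alpha\epsilon\mu.$$
*The total expected time is $O(\ell^4\beta M\mu^*/(\alpha\epsilon)^3)$.*

Both rest on the fact that a step rarely enlarges a cascade. Say that step $j$ *hits* $S$ if $C_{g'_j}(v_j)$ is heavy or meets $S$.

**Lemma 5.3.** *Fix $S$ with $|S|\le k$.*

*(a) Each $g_j$ has distribution $\mathcal D$ and is independent of $(v_1,\dots,v_j)$.*

*(b) The steps hit $S$ independently, each with probability at most $3\mu^*$.*

*(c) If step $j$ does not hit $S$, then $v_j$ is not reachable from $S$ in $g_j$, and every vertex reachable from $S$ in $g_j$ is reachable from $S$ in $g_{j-1}$.*

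*Proof.* (a) Condition on all the roots and use induction on $j$. For a live-edge graph $g$, let $Q(g)$ be the set of vertices whose lists are read by the search from $v_j$ in $g$. The search runs identically on every graph that agrees with $g$ on $Q(g)$. Therefore $g_j=g$ if and only if $g'_j$ agrees with $g$ on $Q(g)$ and $g_{j-1}$ agrees with $g$ outside $Q(g)$. The graphs $g'_j$ and $g_{j-1}$ are independent samples from the product measure $\mathcal D$. Hence this event has probability $\mathcal D(g)$, whatever the roots are.

(b) A hit depends only on $(v_j,g'_j)$. Its probability is at most $\mu^*+2\mu^*$ by (5) and Lemma 4.3.

(c) The search was completed, so it read exactly the lists of the vertices in $C=C_{g'_j}(v_j)$. Thus no edge of $g_j$ enters $C$ from outside. Since $S\cap C=\emptyset$, every path from $S$ in $g_j$ avoids $C$, which contains $v_j$. The edges of such a path lie in unchanged lists, so the path also exists in $g_{j-1}$. □

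*Proof of Lemma 5.1.* Fix $v$ and let $S=\{v\}$. We first show that a cascade is small unless it was hit recently. For $1\le i\le j\le M$, let $F_{i,j}$ be the event that none of the steps $j-i+1,\dots,j$ hits $S$ and yet $X_S(g_j)>\ell/i$. On this event, Lemma 5.3(c) implies that none of $v_{j-i+1},\dots,v_j$ is reachable from $S$ in $g_j$. These roots are independent of $g_j$ by Lemma 5.3(a). Hence
$$\Pr[F_{i,j}]\le\mathbf E\bigl[(1-X_S(g_j))^i\,\mathbf 1\{X_S(g_j)>\ell/i\}\bigr]\le e^{-\ell}.$$

The expected number of hits is at most $3M\mu^*\le3$. By (1), there are fewer than $2\ell$ hits, except with probability $e^{6-2\ell}\le e^{-\ell}$.

Suppose that there are fewer than $2\ell$ hits and that no $F_{i,j}$ occurs. The steps without a hit form at most $2\ell$ maximal runs. At the $i$-th step of a run, $X_S\le\ell/i$. At a hit, $X_S\le1$. Consequently,
$$\sum_{j=1}^MX_S(g_j)\le2\ell+2\ell\cdot\ell(1+\ln M)\le2\ell^3.$$
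Given the chain, $N_v$ is a sum of independent indicators whose mean is this sum. By (1), it exceeds $5\ell^3$ with probability at most $e^{-\ell}$. The union bound over $v$ gives a total failure probability of at most $n(M^2+2)e^{-\ell}\le3n^3e^{-\ell}$. □

Next we show that bounded monotone functions of a cascade change slowly.

**Lemma 5.4.** *Let $f:[0,1]\to[0,c]$ be nondecreasing, $|S|\le k$, and $i\le j$. Then*
$$\mathbf E\bigl|f(X_S(g_j))-f(X_S(g_i))\bigr|\le6c\mu^*(j-i).$$

*Proof.* Let $W=f(X_S(g_j))-f(X_S(g_i))$. By Lemma 5.3(a), $\mathbf EW=0$, so $\mathbf E|W|=2\mathbf EW_+\le2c\Pr[W>0]$. By Lemma 5.3(c), $W>0$ requires a hit among the steps $i+1,\dots,j$. This has probability at most $3\mu^*(j-i)$. □

*Proof of Lemma 5.2.* We split $Z_p$ into layers indexed by $r\in\{1,2,4,\dots,M\}$. Let $q_r(z)=1-(1-z)^r\le rz$, and define
$$f_r=\frac{q_r^2}{2r}\quad(r<M),\qquad f_M=\frac{q_M}{M}.$$
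Each $f_r$ is nondecreasing with values in $[0,1/r]$. Since $q_{2r}=2q_r-q_r^2$, we have $f_r=q_r/r-q_{2r}/(2r)$ for $r<M$. The sum telescopes to $\sum_rf_r(z)=z$. Hence
$$Z_p=\sum_rZ^{(r)},\qquad Z^{(r)}(g)=\mathop{\mathbf E}_{S\sim p^k}f_r(X_S(g)).$$

A *probe* of layer $r<M$ in $g$ draws two independent sequences $U,U'$ of $r$ independent uniform vertices. Its value is
$$\frac{h_p(C_g(U))+h_p(C_g(U'))-h_p(C_g(U\cup U'))}{2r}=\frac1{2r}\Pr_{S\sim p^k}[S\text{ reaches both }U\text{ and }U'].$$
A probe of layer $M$ draws one sequence $U$ of $M$ uniform vertices and has value $h_p(C_g(U))/M$. In both cases the mean given $g$ is $Z^{(r)}(g)$. We evaluate a probe by at most three searches, using the value $1$ for $h_p$ on heavy sets.

Let $\theta=\alpha\epsilon/\ell$. Layer $r$ is refreshed after step $1$ and then every $\lceil\theta r\rceil$ steps. A refresh stores the average of $\lceil\theta^{-2}\rceil$ independent probes in the current graph. The output $\hat Z_j$ is the sum of the stored averages.

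Fix $j$ and $r$, and let $i\le j$ be the time of the last refresh of layer $r$. There are three sources of error.

*Delay.* We have $j-i\le\theta r$. Averaging Lemma 5.4 over $S\sim p^k$ gives $\mathbf E|Z^{(r)}(g_j)-Z^{(r)}(g_i)|\le6\theta\mu$.

*Sampling.* The average of the exact probes is an expectation over $S\sim p^k$. By the triangle inequality, it suffices to bound the error for fixed $S$ and $g_i$ and then take expectations. Let $z=X_S(g_i)$. For $r<M$, we average independent indicators of mean $q_r(z)^2$ and divide by $2r$. The expected error is at most the standard deviation, which is at most $\theta q_r(z)/(2r)\le\theta z$. For $r=M$, it is at most $\theta\sqrt{q_M(z)}/M\le\theta\sqrt{\mu z}$. Since $\mathbf Ez\le\mu$, both bounds have expectation at most $\theta\mu$.

*Heavy sets.* By (8) and (6), using the value $1$ changes a probe by at most $e^{-\ell}\le\theta\mu$.

There are at most $\ell$ layers, so the total expected error is at most $8\theta\mu\ell=8\alpha\epsilon\mu$.

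Layer $r$ is refreshed at most $2M/(\theta r)$ times. By Lemmas 4.3 and 5.3(a), each of its probes takes $O(r\beta\mu^*)$ expected time. Each layer thus costs $O(\beta M\mu^*/\theta^3)$. The steps of the chain cost $O(\beta M\mu^*)$ in total. Summing over the layers gives the time bound. □

## 6. PORTFOLIO OPTIMIZATION IN NEARLY LINEAR TIME

We now prove the main result.

**Theorem 6.1.** *Given a digraph with a triggering model, an integer $k\in[n]$, and $\alpha,\epsilon,\delta\in(0,1)$, one can compute a portfolio $\pi$ such that, with probability at least $1-\delta$,*
$$\mathrm{CVaR}_\alpha(\langle\pi,X\rangle)\ge\bigl(1-(1-1/k)^k\bigr)\gamma^*-\epsilon\mu^*$$
*and $\pi$ consists of $\widetilde O(1/(\alpha^2\epsilon^2\mu^*))$ explicitly listed seed sets. The worst-case running time is*
$$\widetilde O\Bigl(\frac{n+m}{\alpha^5(1-\alpha)^2\epsilon^6}\Bigr).$$

In view of (2), the algorithm maximizes the jointly concave function
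$$H(x,\tau)=\tau-\frac1\alpha\mathbf E\bigl(\tau-Z_{p[x]}\bigr)_+.$$
Section 6.1 recalls the tools, Section 6.2 gives the algorithm, and Section 6.3 constructs its oracle.

### 6.1 Multiplicative weights algorithm

The following two facts are standard; see [3] for the first. Let $B>0$ and $\kappa\in(0,1)$.

**Lemma 6.2.** *Let $a^{(1)},\dots,a^{(T)}\in[0,B]^V$. Set $y^{(1)}_v=1$, $y^{(t+1)}_v=y^{(t)}_v(1+\kappa a^{(t)}_v/B)$, and $x^{(t)}=y^{(t)}/\|y^{(t)}\|_1$. Every $x\in\Delta_V$ satisfies*
$$\sum_t\langle a^{(t)},x^{(t)}\rangle\ge(1-\kappa)\sum_t\langle a^{(t)},x\rangle-\frac{B\ln n}\kappa.$$

*Proof.* For $z\in[0,\kappa]$ we have $(1-\kappa)z\le\ln(1+z)\le z$. Hence, for every $v$,
$$(1-\kappa)\frac\kappa B\sum_ta^{(t)}_v\le\ln y^{(T+1)}_v\le\ln\|y^{(T+1)}\|_1\le\ln n+\frac\kappa B\sum_t\langle a^{(t)},x^{(t)}\rangle.$$
Average over $v$ with weights $x_v$. □

**Lemma 6.3.** *Let $\xi_1,\dots,\xi_T\in[0,B]$ be adapted to a filtration, and let $\Sigma$ be the sum of their conditional means given the past. Each of the inequalities*
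$$(1-\kappa)\Sigma-B\ell/\kappa\le\sum_t\xi_t\le(1+\kappa)\Sigma+B\ell/\kappa$$
*fails with probability at most $e^{-\ell}$.*

*Proof.* Use $e^z\le1+z+z^2$ for $|z|\le1$ and condition successively. For either sign, $\exp\bigl((\pm\kappa\sum_t\xi_t-(\pm\kappa+\kappa^2)\Sigma)/B\bigr)$ has expectation at most $1$. Apply Markov's inequality. □

### 6.2 Our algorithm

Set
$$B=\frac{5\ell^3k\mu}\alpha,\qquad\kappa=\alpha\epsilon,\qquad\tau_{\max}=\frac\mu{1-\alpha},\qquad T=\Bigl\lceil\frac{20k\ell^4}{\alpha^2(1-\alpha)^2\epsilon^2}\Bigr\rceil.$$
The oracle below returns an approximate stochastic supergradient of $H$. Its bound $B$ is proportional to $\mu$, which is why $T$ does not depend on $\mu$. The proof is in Section 6.3.

**Theorem 6.4.** *There is a randomized oracle that, given $\tau\in\mathbb R$ and constant-time access to $x\in\Delta_V$, returns $a\in[0,B]^V$ in sparse form and $b\in[1-1/\alpha,1]$ with the following properties.*

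*(a) For all $x'\in\Delta_V$ and $\tau'\in\mathbb R$,*
$$H(x',\tau')-H(x,\tau)\le\langle\mathbf Ea,x'-x\rangle+(\tau'-\tau)\mathbf Eb+9\epsilon\mu.$$

*(b) $\langle\mathbf Ea,x\rangle\le\mu/\alpha$.*

*(c) The expected time is $O(\ell^4\beta M\mu^*/(\alpha\epsilon)^3)$.*

**Algorithm 1**

1. Compute $\mu$ by Lemma 4.4. Set $y^{(1)}=(1,\dots,1)$ and $\tau^{(1)}=0$.
2. For $t=1,\dots,T$:
   - Call the oracle with $x^{(t)}=y^{(t)}/\|y^{(t)}\|_1$ and $\tau^{(t)}$, using fresh randomness, to obtain $a^{(t)}$ and $b^{(t)}$.
   - Set $y^{(t+1)}_v=y^{(t)}_v(1+\kappa a^{(t)}_v/B)$ for all $v$.
   - Let $\tau^{(t+1)}$ be the projection of $\tau^{(t)}+\eta b^{(t)}$ onto $[0,\tau_{\max}]$, where $\eta=\alpha\tau_{\max}/\sqrt T$.
3. Let $\bar x=\frac1T\sum_tx^{(t)}$.
4. Return the portfolio of Lemma 4.2 for $p[\bar x]$ and $s=\lceil\ell/(\alpha^2\epsilon^2\mu)\rceil$.

*Proof of Theorem 6.1.* Condition on a value of $\mu$ with $\mu^*\le\mu\le192\mu^*$. Take $x^*$ from Lemma 4.1, and let $\tau^*=\mathrm{VaR}_\alpha(Z_{p[x^*]})$. By (4), $\tau^*\in[0,\tau_{\max}]$. By (2) and $\gamma^*\le\mu$,
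$$H(x^*,\tau^*)\ge c_k\gamma^*-\epsilon\mu.\tag{9}$$
Let $\mathbf E_t$ denote expectation given the rounds before $t$.

We first bound the regret in $x$. Put $A=\sum_t\langle\mathbf E_ta^{(t)},x^{(t)}\rangle$ and $A^*=\sum_t\langle\mathbf E_ta^{(t)},x^*\rangle$. Apply Lemma 6.3 to the two sums in Lemma 6.2. With probability at least $1-2e^{-\ell}$,
$$(1-\kappa)^2A^*\le(1+\kappa)A+3B\ell/\kappa.$$
Since $\kappa\le1/10$, this implies $A^*\le(1+4\kappa)A+4B\ell/\kappa$. Theorem 6.4(b) gives $A\le T\mu/\alpha$, so
$$A^*-A\le4\epsilon\mu T+\frac{20k\ell^4\mu}{\alpha^2\epsilon}\le5\epsilon\mu T.\tag{10}$$

The regret in $\tau$ is bounded as for online gradient ascent [22]. Projection does not increase the distance to $\tau^*$, and $|b^{(t)}|\le1/\alpha$. Therefore
$$2\eta b^{(t)}(\tau^*-\tau^{(t)})\le(\tau^*-\tau^{(t)})^2-(\tau^*-\tau^{(t+1)})^2+\eta^2/\alpha^2.$$
Summing gives $\sum_tb^{(t)}(\tau^*-\tau^{(t)})\le\tau_{\max}\sqrt T/\alpha$. Given the past, each summand lies in an interval of length $\tau_{\max}/\alpha$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-\ell}$,
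$$\sum_t(\tau^*-\tau^{(t)})\mathbf E_tb^{(t)}\le\frac{2\tau_{\max}\sqrt{T\ell}}\alpha\le\epsilon\mu T.\tag{11}$$

Sum Theorem 6.4(a) over the rounds, with $(x',\tau')=(x^*,\tau^*)$, and insert (9)–(11). By (2) and the concavity of $H$,
$$\mathrm{CVaR}_\alpha(Z_{p[\bar x]})\ge\frac1T\sum_tH(x^{(t)},\tau^{(t)})\ge c_k\gamma^*-16\epsilon\mu.$$
Lemma 4.2 loses at most another $3\epsilon\mu$. Including the failure probability of Lemma 4.4, we conclude that, with probability at least $1-5e^{-\ell}$, the output has the stated size and has CVaR at least $c_k\gamma^*-19\cdot192\,\epsilon\mu^*$. We run the algorithm with $\epsilon/3648$ in place of $\epsilon$.

It remains to bound the time. We store $y$ and $\|y\|_1$, and update only the coordinates with $a^{(t)}_v\ne0$. Each $y_v$ is constant between its updates. Hence prefix sums of $1/\|y^{(t)}\|_1$ give $\bar x$ in time linear in $n$, $T$ and the number of updates. Step 4 takes $\widetilde O(n/(\alpha\epsilon)^2)$ time because $\mu\ge k/n$. By Lemma 4.4, $\mathbf E[M\mu^*]\le1+ne^{-\ell}\le2$. The total expected time is therefore
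$$O\Bigl(\frac{T\ell^4\beta}{(\alpha\epsilon)^3}\Bigr)=O\Bigl(\frac{(n+m)\ell^9}{\alpha^5(1-\alpha)^2\epsilon^6}\Bigr).$$
Here the factor $k$ in $T$ cancels the factor $1/k$ in $\beta$.

For a worst-case bound, make up to $\ell$ independent runs, abort each at twice this bound, and return the first completed output. If none completes, return any seed set. The probability that every run is aborted or that some run fails is at most $2^{-\ell}+5\ell e^{-\ell}\le\delta$, by (6). □

### 6.3 Implementation of the oracle

The oracle gives positive weight to the graphs of the chain in which the estimated value of the portfolio is below $\tau$. Write $p=p[x]$.

**Algorithm 2**

1. Start a new chain with the estimator of Lemma 5.2.
2. After each step $j\in[M]$:
   - Set $w_j=1/\alpha$ if $\hat Z_j<\tau$, and $w_j=0$ otherwise.
   - Draw an independent uniform vertex $u_j$, and search for $C_j=C_{g_j}(u_j)$.
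   - If $C_j$ is heavy, set $\nabla_j=0$. Otherwise set $\nabla_j=(1-\epsilon)k(1-p(C_j))^{k-1}\mathbf 1_{C_j}$.
3. Let $\tilde a=\frac1M\sum_jw_j\nabla_j$.
4. Return $a_v=\min\{\tilde a_v,B\}$ and $b=1-\frac1M\sum_jw_j$.

*Proof of Theorem 6.4.* (a) Let $p'=p[x']$. Fix $j$, and abbreviate $Z=Z_p(g_j)$ and $Z'=Z_{p'}(g_j)$. Since $w_j\in[0,1/\alpha]$, we have $w_j(\tau'-Z')\le(\tau'-Z')_+/\alpha$. As $g_j\sim\mathcal D$,
$$H(x',\tau')\le\mathbf E[\tau'(1-w_j)+w_jZ'].\tag{12}$$
The difference $(\tau-Z)_+/\alpha-w_j(\tau-Z)$ vanishes unless $\tau$ lies between $Z$ and $\hat Z_j$. In that case it is at most $|\hat Z_j-Z|/\alpha$. By Lemma 5.2,
$$H(x,\tau)\ge\mathbf E[\tau(1-w_j)+w_jZ]-8\epsilon\mu.\tag{13}$$

Next,
$$h_{p'}(C_j)-h_p(C_j)\le\langle\nabla_j,x'-x\rangle+e^{-\ell}.$$
This follows from (8) if $C_j$ is heavy, and from concavity otherwise. Multiply by $w_j$ and take expectations. Because $u_j$ is independent of $(g_j,w_j)$, we obtain
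$$\mathbf E[w_j(Z'-Z)]\le\langle\mathbf E[w_j\nabla_j],x'-x\rangle+e^{-\ell}/\alpha.$$
Subtract (13) from (12) and average over $j$ to get
$$H(x',\tau')-H(x,\tau)\le\langle\mathbf E\tilde a,x'-x\rangle+(\tau'-\tau)\mathbf Eb+8\epsilon\mu+e^{-\ell}/\alpha.$$

It remains to replace $\tilde a$ by $a$. In the notation of Lemma 5.1, $\tilde a_v\le k\mu N_v/\alpha\le k/\alpha$. Thus $a=\tilde a$ unless some $N_v$ exceeds $5\ell^3$, and that lemma gives
$$\langle\mathbf E[\tilde a-a],x'-x\rangle\le\mathbf E\|\tilde a-a\|_\infty\le3kn^3e^{-\ell}/\alpha.$$
By (6) and $\mu\ge1/n$, we have $(3kn^3+1)e^{-\ell}/\alpha\le\epsilon\mu$. This proves (a).

(b) We have $(1-\epsilon)x(C_j)\le p(C_j)$, and $kz(1-z)^{k-1}\le1-(1-z)^k$ on $[0,1]$. Hence $\langle\nabla_j,x\rangle\le h_p(C_j)$, whose mean is $\mathbf EZ_p\le\mu$. The claim follows from $w_j\le1/\alpha$ and $a\le\tilde a$.

(c) Besides the estimator, the oracle performs $M$ searches and work linear in their output. By Lemma 4.3, this takes $O(\beta M\mu^*)$ expected time. □

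We finish with two cases in which the additive error disappears.

**Corollary 6.5.** *Fix $\alpha\in(0,1)$. The following hold with probability at least $1-\delta$.*

*(a) Given $\rho\ge\mu^*/\gamma^*$, a portfolio with CVaR at least $(c_k-\epsilon)\gamma^*$ can be found in time $\widetilde O((n+m)(\rho/\epsilon)^6)$.*

*(b) For fixed $\lambda\in(0,1]$, a $(c_k-\epsilon)$-approximate portfolio for the objective $\lambda\mathbf E+(1-\lambda)\mathrm{CVaR}_\alpha$ can be found in time $\widetilde O((n+m)/\epsilon^6)$.*

*Proof.* (a) We may assume $\rho\le n$. Apply Theorem 6.1 with accuracy $\epsilon/\rho$.

(b) Replace $H$ by $\lambda\mathbf EZ_{p[x]}+(1-\lambda)H$, and replace $w_j$ by $w'_j=\lambda+(1-\lambda)w_j\in[0,1/\alpha]$. The identity
$$\tau(1-w'_j)+w'_jz=\lambda z+(1-\lambda)\bigl(\tau(1-w_j)+w_jz\bigr)$$
shows that (12) and (13) remain valid, and hence so does Theorem 6.4. The new objective is the maximum of the new $H$ over $\tau$, with the same maximizer. It is monotone, positively homogeneous and at most the mean, and it satisfies (3). Thus Lemmas 4.1 and 4.2 and the proof of Theorem 6.1 apply unchanged. The optimum is at least $\lambda\mu^*$, so accuracy $\lambda\epsilon$ suffices. □

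**Remark 6.6.** For unbounded $k$, the ratio $c_k$ in Theorem 6.1 cannot be replaced by a constant above $1-1/e$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If all edges have probability one, then $\gamma^*=\mu^*$, and some set of a portfolio has value at least the portfolio's CVaR. The hardness of maximum coverage [8, 12] therefore applies.

## 7. CONCLUSIONS

We have shown that a portfolio with CVaR at least $c_k\gamma^*-\epsilon\mu^*$ can be computed in nearly linear time for every seed budget. The proof replaces independent simulations by a chain that resamples one reverse reachable set at a time.

Two questions remain open. For CVaR alone, our multiplicative guarantee takes nearly linear time only when $\mu^*/\gamma^*$ is at most polylogarithmic, and we do not know whether this restriction is necessary. Also, the constants and the dependence on $\alpha$ and $\epsilon$ are large, and we have not evaluated the algorithm experimentally. It would be useful to know how far they can be reduced.
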